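# Shapley Value Sampling with Bounded Stratum Widths: Lower Bounds and a Nearly Matching Empirical Bernstein Method

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

Stratified sampling estimates the Shapley values of an $n$-player game from $n^2$ strata of marginal contributions. Suppose that every stratum has width at most a known $D$, while the locations of the strata and their average variance $\sigma^2$ are unknown. We show that the expected number of coalition evaluations needed to certify all the values to accuracy $\varepsilon$ is, up to logarithmic factors,
$$B=n+\frac D\varepsilon+\frac{n\sigma^2}{\varepsilon^2}+\min\Big\{n^{4/3}\Big(\frac\sigma\varepsilon\Big)^{2/3},\ \frac{nD^2}{\varepsilon^2}\Big\}.$$
A method based on a new empirical Bernstein bound uses $O(B\log^3n\,\log(n/p))$ evaluations at failure probability $p$. The lower bound applies to every adaptive randomized method with $p\le1/4$, in the worst case over games of average variance at most $\sigma^2\le D^2$, when $n$ is large and $D/\varepsilon\le e^{cn}$. It is $\Omega(B)$ if $\sigma/\varepsilon\le n^{1/4}$, and $\Omega(B/\log(\sigma/\varepsilon))$ otherwise.

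**KEYWORDS**

Shapley Value Approximation; Empirical Bernstein Bound; Stratified Sampling; Query Complexity

## 1. Introduction

A player's Shapley value is an average of that player's marginal contributions, and stratified sampling estimates it by grouping the contributions by coalition size. With 1,000 players this creates a million strata. If they are treated as unrelated populations, each must be visited, since an unvisited stratum could have any mean. Rare large contributions must also be ruled out for each player separately.

Burgess and Chapman [1,2] derived a *stratified empirical Bernstein bound* (SEBB) and applied it to this problem. Their bound needs the width of each stratum, but not its location or variance. Their sampling method starts with two samples from every stratum. With a common width $D$ and sampling with replacement, it needs at least of order $n^2+nD^2/\varepsilon^2$ samples before the SEBB certifies accuracy $\varepsilon$ for every player.

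In this paper we determine, up to logarithmic factors, how far this cost can be reduced under the same width assumption. The answer is the quantity $B$ in the abstract. Theorem 4.5 gives the upper bound. Theorem 5.1 gives the worst-case lower bound, for large $n$, $\sigma\le D$ and $D/\varepsilon\le e^{cn}$. The upper bound controls the largest error over players, while the lower bound holds even for the average absolute error reported in [1].

The saving is possible because all the strata come from one function. This has three consequences.

- Rare contributions can be ruled out for all players at once, at cost $D/\varepsilon$ instead of $nD/\varepsilon$.
- The stratum means change slowly with coalition size, so the cost $n^2$ of locating them falls to the last term of $B$.
- That last term cannot be removed. It can exceed the other three by a power of $n$.

Table 1 compares $B$ with the SEBB and with the best guarantee we can extract from earlier work, Equation (1) below.

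| Regime | SEBB | Equation (1) | $B$ |
|---|---|---|---|
| $\varepsilon=\sigma=D/10$ | $n^2$ | $n^2$ | $n$ |
| $\varepsilon=\sigma=D/n$ | $n^3$ | $n^2$ | $n^{4/3}$ |
| $\varepsilon=D/n^2,\ \sigma=D/n^{3/2}$ | $n^5$ | $n^3$ | $n^2$ |

*Table 1. Order of the number of evaluations, with logarithms suppressed.*

Section 2 reviews earlier work and Section 3 collects lemmas. Section 4 derives the bound and the sampling method. Section 5 proves the lower bounds through example games. Section 6 discusses the results and Section 7 concludes.

## 2. Background

Sampling of marginal contributions [3] has been stratified using ranges [4] and estimated variances [5]. Empirical Bernstein bounds [6,7] sharpen such methods by confining the range to a term of order $1/m$ in the sample size $m$. For a single mean, a term of this kind is unavoidable [8]. Centring each stratum with one pilot sample and applying [7] to each player gives a cost of order
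$$n^2+\frac{nD}{\varepsilon}+\frac{n\sigma^2}{\varepsilon^2},\tag{1}$$
up to logarithms. The quantity $B$ is never of larger order than (1), and can be smaller by a factor $n$.

Other estimators use each evaluation for all players [9]. Their guarantees depend on the range or variance of the coalition values themselves [10,11], or on regression residuals [12,13], and they can be improved by subtracting a fitted game [14]. The width assumption bounds none of these quantities usefully; for example, additive games have width zero and arbitrarily large range. We use the estimator of [9] with a fitted game as in [14]. What we add is a computable confidence bound, and fitted games of provable quality.

Lower bounds are known for a single power index [15], for exact and deterministic computation [16], and for allocation among unrelated strata [17]. They do not address the trade-off between width and variance within one game.

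We borrow the spectral gap of the Bernoulli–Laplace model [18] and the hashing idea of CountSketch [19]. Our lower bounds follow the average-case method of Bakhvalov [20] and the use of Gaussian measures by Heinrich [21].

## 3. Preliminaries

Let $N=\{1,\dots,n\}$ with $n\ge3$. A game is a function $v:2^N\to\mathbb R$ with $v(\emptyset)=0$. For $i\notin S$, put $\partial_iv(S)=v(S+i)-v(S)$.

For $0\le k\le n-1$, *stratum* $(i,k)$ is the population of values $\partial_iv(S)$ with $|S|=k$. It has mean $\mu_{ik}$ and variance $\sigma_{ik}^2$, and its *width* is its maximum minus its minimum. The Shapley value is $\varphi_i(v)=\frac1n\sum_k\mu_{ik}$. We write $\mu_k=(\mu_{ik})_{i\in N}$ and
$$s_k^2=\frac1n\sum_i\sigma_{ik}^2,\qquad \sigma(v)^2=\frac1n\sum_ks_k^2,\qquad \tau(v)^2=\max_i\frac1n\sum_k\sigma_{ik}^2 .$$
Note that $\tau$ is a seminorm and $\tau(v)\le\sqrt n\,\sigma(v)$.

For $D>0$, the class $\mathcal G(D)$ consists of the games whose strata all have width at most $D$. We write $[y]_M$ for $y$ clipped to $[-M,M]$. The letters $c$ and $C$ denote positive absolute constants, which may change between occurrences.

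### 3.1. Fundamental results

The first lemma lists standard tail bounds; see [22] for (a) and (c), and [23] for (b).

**Lemma 3.1 (Tail Bounds).** *Let $\bar Y$ be the mean of $m$ independent copies of $Y$, and let $L>0$.*

*(a) If $|Y|\le M$, then $|\bar Y-\mathbb EY|\le\sqrt{2L\,\mathbb EY^2/m}+4ML/(3m)$, except with probability $2e^{-L}$.*

*(b) If $Y\ge0$, then $\bar Y\ge\mathbb EY-\sqrt{2L\,\mathbb EY^2/m}$, except with probability $e^{-L}$.*

*(c) A binomial variable with mean at least $8L$ is at least $4L$, and one with mean at most $8L$ is at most $16L$, each except with probability $e^{-L}$.*

We use three distributions on coalitions.

- Under $\nu_i$, the size is uniform on $\{0,\dots,n-1\}$, and $S\subseteq N\setminus\{i\}$ is uniform given its size.
- Under $\nu_{ij}$, draw $P$ uniformly from $[0,1]$, and include each player other than $i,j$ independently with probability $P$.
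- With $H=2\sum_{k=1}^{n-1}1/k$, which is of order $\log n$, put $\pi(S)=\frac1H\big(\frac1k+\frac1{n-k}\big)\binom nk^{-1}$ for $1\le k=|S|\le n-1$.

The identities in the next lemma are known [9,24].

**Lemma 3.2 (Shapley Weights).** *If $f$ and $g\ge0$ vanish at $\emptyset$ and $N$, and $v$ is any game, then*
$$\varphi_i(f)=H\,\mathbb E_\pi\big[f(S)(1_{i\in S}-|S|/n)\big],\tag{2}$$
$$\mathbb E_{\nu_i}[g(S)+g(S+i)]\le H\,\mathbb E_\pi g,\tag{3}$$
$$\varphi_i(v)-\varphi_j(v)=\mathbb E_{\nu_{ij}}[v(S+i)-v(S+j)].\tag{4}$$

*Proof.* Under $\nu_i$, a $k$-set containing $i$ equals $S+i$ with probability $1/(k\binom nk)$. A $k$-set omitting $i$ equals $S$ with probability $1/((n-k)\binom nk)$. Since $\varphi_i(v)=\mathbb E_{\nu_i}\partial_iv$, each statement follows by comparing coefficients. □

Write $\mathbb E_k$, $\mathrm{Var}_k$ and $\mathrm{Cov}_k$ for moments under a uniform $k$-set, $1\le k\le n-1$.

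**Lemma 3.3 (Spectral Gap [18]).** *Let $S$ be a uniform $k$-set, and obtain $S'$ by exchanging a uniform member for a uniform non-member. Then every function $g$ satisfies*
$$\mathrm{Var}_k\,g\le\frac{k(n-k)}{2n}\,\mathbb E\big(g(S)-g(S')\big)^2.$$

### 3.2. Consequences of the Stratum Variances

The next two lemmas show that a game is nearly affine on the coalitions of each size, with a slope that moves slowly.

Let $x_S$ be the indicator vector of $S$. For a uniform $k$-set, its covariance is $\gamma_k(I-\mathbf 1\mathbf 1^{\top}/n)$, where $\gamma_k=\frac{k(n-k)}{n(n-1)}$. For $b\in\mathbb R^n$, define
$$\|b\|_*=\min_{\beta\in\mathbb R}\|b-\beta\mathbf 1\|_2,\qquad a_k=\frac{\mathrm{Cov}_k(v,x)}{\gamma_k},\qquad e_k(b)^2=\frac{\mathrm{Var}_k(v-\langle b,x\rangle)}{\gamma_k}.$$
The vector $a_k$ is the least-squares slope, so
$$e_k(b)^2=e_k(a_k)^2+\|b-a_k\|_*^2,\qquad e_k(b)\le e_k(b')+\|b-b'\|_*.\tag{5}$$

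**Lemma 3.4 (Affine Fit).** *For $1\le k\le n-1$, we have $e_k(\mu_k)^2\le2ns_k^2$.*

*Proof.* Put $g=v-\langle\mu_k,x\rangle$. Take a uniform $(k+1)$-set $T$ and distinct uniform members $i,j$. Then $(T-i,T-j)$ has the law of $(S,S')$ in Lemma 3.3. Both $g(T)-g(T-i)$ and $g(T)-g(T-j)$ have second moment $s_k^2$. Hence $\mathbb E(g(S)-g(S'))^2\le4s_k^2$, and Lemma 3.3 gives the result. □

**Lemma 3.5 (Slow Change).** *Let $d_k=\min(k,n-k)$. For $1\le k\le n-2$,*
$$\|a_{k+1}-a_k\|_2^2\le 8ns_k^2/d_k .$$

*Proof.* Keep $g,T,i$ as above, and put $S=T-i$. Let $\alpha,\alpha'$ be the least-squares slopes of $g$ at sizes $k,k+1$, so that $\alpha'-\alpha=a_{k+1}-a_k$. The centred indicators satisfy
$$\mathbb E[\bar x_S\mid T]=\tfrac k{k+1}\bar x_T,\qquad \mathbb E[\bar x_T\mid S]=\tfrac{n-k-1}{n-k}\bar x_S .$$
The variable $Y=g(T)-g(S)$ has mean zero given $i$, and $\bar x_T-\bar x_S$ is a function of $i$. Therefore $\mathbb E[Y\bar x_S]=\mathbb E[Y\bar x_T]$. Call this vector $z$. Evaluating it in both ways gives
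$$z=\tfrac{k}{n(n-1)}\big[(n-k-1)\alpha'-(n-k)\alpha\big]=\tfrac{n-k-1}{n(n-1)}\big[(k+1)\alpha'-k\alpha\big].$$
The two brackets sum to $n(\alpha'-\alpha)$, so $\alpha'-\alpha=\frac{(n-1)^2}{k(n-k-1)}z$. Cauchy–Schwarz gives $\|z\|_2^2\le\gamma_ks_k^2$. Thus
$$\|\alpha'-\alpha\|_2^2\le\frac{2n^2s_k^2}{k(n-k-1)},$$
and $k(n-k-1)\ge nd_k/4$ finishes the proof. □

### 3.3. Consequences of the Stratum Widths

Throughout this subsection $v\in\mathcal G(D)$. First, two evaluations measure a signed sum of many stratum means.

**Lemma 3.6 (Swap Measurement).** *Let $1\le t\le\min(k,n-1-k)$. Let $S,U,W$ be disjoint, with $|U|=|W|=t$ and $|S|=k+1-t$. Then*
$$v(S\cup U)-v(S\cup W)=\sum_{i\in U}\mu_{ik}-\sum_{i\in W}\mu_{ik}+\eta,\qquad|\eta|\le2tD.$$
*Suppose that $S$ and $t$ disjoint pairs are fixed, and each pair is split between $U$ and $W$ by an independent fair coin. Then $\mathbb E\eta^2\le4tD^2$, even conditionally on one coin.*

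*Proof.* With $g=v-\langle\mu_k,x\rangle$, we have $\eta=g(S\cup U)-g(S\cup W)$. If $|A|=k$ and $i,j\notin A$, then
$$|g(A+i)-g(A+j)|\le|\partial_iv(A)-\mu_{ik}|+|\partial_jv(A)-\mu_{jk}|\le2D.$$
Making $t$ such swaps proves the first bound.

In the random case, $g(S\cup U)$ and $g(S\cup W)$ have the same law, with variance at most $tD^2$ by the Efron–Stein inequality. So $\mathbb E\eta^2\le4tD^2$. Reversing all coins leaves $\eta^2$ unchanged, so conditioning on one coin has no effect. □

Second, over $h$ consecutive sizes, only about $h$ players can move far relative to the rest.

**Lemma 3.7 (Sparse Change).** *Let $k'=k+h$ with $1\le h\le\min(k,n-1-k')$. All but at most $2h$ entries of $\Delta=\mu_{k'}-\mu_k$ lie in one interval of length $5D$.*

*Proof.* Let $U$ and $W$ be disjoint sets indexing the $h$ largest and $h$ smallest entries. Choose $S$ and $T$ of sizes $k+1-h$ and $h$ so that all four sets are disjoint. Consider
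$$[v(S\cup U\cup T)-v(S\cup U)]-[v(S\cup W\cup T)-v(S\cup W)].$$
Add the players of $T$ in the same order in both brackets. Corresponding contributions belong to the same stratum, so the expression is at most $hD$. By Lemma 3.6 at sizes $k$ and $k'$, it is at least $\sum_U\Delta_i-\sum_W\Delta_i-4hD$. Hence $\min_U\Delta_i-\max_W\Delta_i\le5D$. □

Third, clipping rare values has little effect on any Shapley value, however large the clipped values are.

**Lemma 3.8 (Clipping).** *Let $u$ be any game with $u(N)=v(N)$, and put $f=v-u$. If $M\ge0$ and $H\pi(|f|>M)\le\rho\le1/(2n)$, then for every $i$,*
$$|\varphi_i(f-[f]_M)|\le\rho(2M+D)+2\sqrt\rho\,\tau(u).$$

*Proof.* Call $S\not\ni i$ *bad* if $|f(S)|>M$ or $|f(S+i)|>M$, and *good* otherwise. By (3), $\nu_i(\text{bad})\le\rho$. Each stratum has weight $1/n$, so at least half of its sets are good.

Draw $S\sim\nu_i$, and draw $S'$ uniformly among the good sets of the same size. Then
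$$|\partial_if(S)|\le2M+D+|\partial_iu(S)-\partial_iu(S')|.$$
Within each stratum, $S'$ has density at most 2. The last term therefore has second moment at most $4\tau(u)^2$.

The map $y\mapsto y-[y]_M$ is 1-Lipschitz and vanishes on $[-M,M]$. Hence $|\varphi_i(f-[f]_M)|\le\mathbb E\big[|\partial_if(S)|1_{\text{bad}}\big]$, and Cauchy–Schwarz gives the result. □

## 4. The Joint Empirical Bernstein Bound and Sampling Method

**Definition 4.1 (Problem context).** A *method* knows $n,D,\varepsilon$ and $p$. It evaluates $v$ at coalitions chosen adaptively, possibly at random, then stops and returns $\hat\varphi$. Its *cost* on $v$ is the expected number of evaluations. It is *$(\varepsilon,p)$-valid* if, for every $v\in\mathcal G(D)$,
$$\mathbb P\big(\max_i|\hat\varphi_i-\varphi_i(v)|>\varepsilon\big)\le p.$$
A *surrogate* is a fully known game $u$ with $u(N)=v(N)$. Its *residual* $R(u)\ge0$ is given by
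$$R(u)^2=H\,\mathbb E_\pi(v-u)^2=\frac1{n-1}\sum_{k=1}^{n-1}\frac{\mathbb E_k(v-u)^2}{\gamma_k}.$$

We first derive a confidence bound for any surrogate. We then construct two surrogates and combine these parts into a method.

### 4.1. Bound derivation

**Theorem 4.2 (Joint Empirical Bernstein Bound).** *Let $v\in\mathcal G(D)$, let $u$ be a fixed surrogate, and put $f=v-u$. Let $0<p<1$, $L=\log(3n/p)$ and $m\ge16nHL$. Draw $S_1,\dots,S_m$ independently from $\pi$, and set*
$$\hat\varphi_i=\varphi_i(u)+\frac Hm\sum_{t}f(S_t)\Big(1_{i\in S_t}-\frac{|S_t|}n\Big),\qquad \hat R^2=\frac Hm\sum_tf(S_t)^2 .$$
*With probability at least $1-p$,*
$$\max_i|\hat\varphi_i-\varphi_i(v)|\le\big(15\hat R+6\tau(u)\big)\sqrt{\frac{HL}m}+\frac{8DHL}m.\tag{6}$$

*Proof.* Let $M\ge0$ be the least number with $\pi(|f|>M)\le8L/m$. Then $\pi(|f|\ge M)\ge8L/m$. Put $V=\mathbb E_\pi[f]_M^2$, $\hat V=\hat R^2/H$ and $\delta=\sqrt{\hat VL/m}$. By Lemma 3.1, the following all hold, except with probability $(2n+3)e^{-L}\le p$.

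1. At least $4L$ samples have $|f|\ge M$. Hence $M^2L/m\le\hat V/4$ and $ML/m\le\delta/2$.
2. At most $16L$ samples have $|f|>M$. By Cauchy–Schwarz, replacing $f$ by $[f]_M$ changes each $\hat\varphi_i$ by at most $4H\delta$.
3. We have $\hat V\ge V-\sqrt{2LM^2V/m}\ge V/2-M^2L/m$. With item 1, this gives $V\le\frac52\hat V$.
4. For every $i$, the sample mean of $[f(S)]_M(1_{i\in S}-|S|/n)$ differs from its expectation by at most $\sqrt5\,\delta+\frac23\delta\le3\delta$.

By (2), the expectation in item 4 is $\varphi_i([f]_M)/H$. Lemma 3.8 with $\rho=8HL/m$ gives
$$|\varphi_i(f)-\varphi_i([f]_M)|\le8H\delta+8DHL/m+6\tau(u)\sqrt{HL/m}.$$
Add the three errors, and use $H\delta=\hat R\sqrt{HL/m}$. □

The right side of (6) is computable from the sample and the surrogate. The clipping level $M$ appears only in the proof. Here $m$ counts the evaluations for all players together.

### 4.2. Two Surrogates

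Given vectors $b_1,\dots,b_{n-1}$, draw a fresh uniform $k$-set $A_k$ for each $k$. Put $u(\emptyset)=0$, $u(N)=v(N)$, and
$$u(S)=v(A_k)+\langle b_k,x_S-x_{A_k}\rangle\qquad\text{for }|S|=k.$$
This takes $n$ evaluations and gives
$$\mathbb E\big[R(u)^2\mid b\big]=\frac2{n-1}\sum_ke_k(b_k)^2.\tag{7}$$
Since $\partial_iu$ is affine on each stratum, $\varphi(u)$ and $\tau(u)$ can be computed in polynomial time. It remains to choose the vectors $b_k$.

**Lemma 4.3 (Variance Surrogate).** *For any game and any integer $q\ge1$, at most $5qn$ evaluations give a surrogate with*
$$\mathbb ER(u)^2\le C\sigma(v)^2\,(n+n^2/q^2).$$

*Proof.* Put $w=n/q^2$. On each side of $n/2$, group the sizes $1\le k\le n-1$ by the value $j=\lfloor\sqrt{d_k/w}\rfloor$. This gives at most $2q$ intervals. An interval with $h\ge2$ elements has $h\le2(2j+1)w$. Treating $j=0$ and $j\ge1$ separately, each of its elements $l$ satisfies
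$$h\min(h,d_l)\le36wd_l.\tag{8}$$

In each interval $I$, choose a uniform size $\kappa$ and sample one contribution from every stratum $(i,\kappa)$. Use the resulting vector $b$ for all $k\in I$. By (5) and Lemma 3.4,
$$e_k(b)^2\le2ns_k^2+3\|a_k-a_\kappa\|_2^2+6ns_\kappa^2+3\|b-\mu_\kappa\|_2^2.$$
Given $\kappa$, the last squared norm has mean $ns_\kappa^2$. With $h=|I|$, it follows that
$$\mathbb E\sum_{k\in I}e_k(b)^2\le11n\sum_{k\in I}s_k^2+\frac6h\sum_{k<k'\text{ in }I}\|a_k-a_{k'}\|_2^2.$$

Now $\|a_k-a_{k'}\|_2^2\le h\sum_{k\le l<k'}\|a_{l+1}-a_l\|_2^2$, and each $l$ occurs for at most $h\min(h,d_l)$ pairs. By Lemma 3.5 and (8), the last term of the display is at most $Cnw\sum_{l\in I}s_l^2$. Sum over the intervals and apply (7). □

**Lemma 4.4 (Width Surrogate).** *For $v\in\mathcal G(D)$, at most $Cn\log^2n$ evaluations give a surrogate with $R(u)^2\le CnD^2\log^2n$, with probability at least $0.99$.*

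*Proof.* For a size $1\le k\le n-1$, put $\ell=\min(k,n-1-k)$. If $\ell>0$, let $h$ be the largest power of two dividing $\ell$.

Call $k$ a *root* if $\ell=0$, $\ell=h$ or $h>n/100$. There are $O(\log n)$ roots. At a root, let $b_k$ consist of one contribution from each stratum $(i,k)$, so that $\|b_k-\mu_k\|_2\le D\sqrt n$.

Every other size has $\ell\ge3h$. Its *parent* $k^-$ is the size $h$ steps closer to the nearer of $0$ and $n-1$, with ties broken towards $0$. Following parents reaches a root within $\log_2n$ steps.

Put $\Delta=\mu_k-\mu_{k^-}$. By Lemma 3.7, all entries of $\Delta$ except at most $2h$ *exceptional* ones lie in an interval of length $5D$. Fix a point $\beta$ of that interval. We estimate $\Delta-\beta\mathbf 1$ by hashing.

*Measurement.* Let $t=\min(\lfloor n/(100h)\rfloor,\lfloor\ell/2\rfloor)\ge1$. Order the players uniformly at random, and cover the positions with $\lceil n/(2t)\rceil$ windows of length $2t$. Let $U$ and $W$ be the two halves of a window, with corresponding positions paired. Take the measurement of Lemma 3.6 at $k$ and at $k^-$, with $S$ depending only on the size and on $U\cup W$. Let $y$ be the first result minus the second. The estimate for player $i$ comes from its first window, and is $y$ if $i\in U$ and $-y$ if $i\in W$.

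*Accuracy.* Since $|U|=|W|$, subtracting $\beta$ from every entry of $\Delta$ leaves the signed sum unchanged. Condition on the position of $i$. Its window contains another exceptional player with probability at most $4th/n\le0.04$.

Suppose it does not, and condition on the unordered pairs. The partner of $i$ contributes an error of at most $5D$. Every other pair contributes at most $5D$, with an independent fair sign. Including the two errors from Lemma 3.6, the error in estimating $\Delta_i-\beta$ has second moment at most $(5+2+2)^2tD^2$. So the error is at most $\theta=30D\sqrt t$ with overall probability at least $0.87$.

Take medians over $C\log n$ repetitions. With probability at least $0.995$, all medians, for all players and sizes, have error at most $\theta$. Form $\hat\Delta$ by replacing with zero each median of absolute value at most $\theta+5D$. Exceptional entries then have error at most $2\theta+5D$, and the others at most $5D$. Hence
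$$\|\hat\Delta-\Delta\|_*^2\le25nD^2+ChtD^2\le CnD^2.$$

Set $b_k=b_{k^-}+\hat\Delta$. Adding errors along the path to a root gives $\|b_k-\mu_k\|_*\le CD\sqrt n\log n$. The bound on $R(u)$ follows from (5), Lemma 3.4, $s_k\le D$, Equation (7) and Markov's inequality.

*Cost.* A size that is not a root takes $O((h+n/\ell)\log n)$ evaluations. Summed over all sizes, both $h$ and $n/\ell$ total $O(n\log n)$. □

### 4.3. Sequential Sampling

The method doubles its budget until one surrogate gives a narrow enough bound.

> **Algorithm 1.** Require $n,D,\varepsilon,p$. Put $L=\log(6n^2/p)$ and $m_0=\lceil16nHL\rceil$.
>
> For $j=0,\dots,n-1$:
> 1. Set $m=2^jm_0$.
> 2. Build a fresh variance surrogate with $q=\lceil m/n\rceil$, and a fresh width surrogate.
> 3. For each, draw $m$ fresh coalitions from $\pi$, and compute $\hat\varphi$ and the right side of (6).
> 4. If either right side is at most $\varepsilon$, return the corresponding $\hat\varphi$.
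>
> If no round returns, evaluate all $2^n$ coalitions and return the exact values.

**Theorem 4.5 (Upper Bound).** *For $n\ge3$, $\varepsilon>0$ and $0<p<1$, Algorithm 1 is $(\varepsilon,p)$-valid. On any $v\in\mathcal G(D)$, with $\sigma=\sigma(v)$, its cost is at most $Cm^*$, where*
$$m^*=HL\Big(n+\frac D\varepsilon+\frac{n\sigma^2}{\varepsilon^2}\Big)+\min\Big\{(HL)^{1/3}n^{4/3}\Big(\frac\sigma\varepsilon\Big)^{2/3},\ H^3L\,\frac{nD^2}{\varepsilon^2}\Big\}.$$
*In particular, the cost is $O(B\log^3n\,\log(n/p))$.*

*Proof.* Theorem 4.2 is applied at most $2n$ times, conditionally on the surrogate, with failure probability $p/(2n)$ each time. This proves validity.

By (3), $\tau(v-u)^2\le2R(u)^2$, so $\tau(u)\le\sqrt n\,\sigma+\sqrt2R(u)$. Also $\mathbb E[\hat R^2\mid u]=R(u)^2$. With conditional probability at least $0.9$, the right side of (6) is therefore at most
$$C\big(R(u)+\sqrt n\,\sigma\big)\sqrt{HL/m}+8DHL/m.$$
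With probability at least $0.99$ each, the two surrogates have $R(u)^2\le C\sigma^2(n+n^4/m^2)$ and $R(u)^2\le CnD^2H^2$, respectively. So every round with $m\ge Cm^*$ returns with probability at least $3/4$, independently of earlier rounds.

A round takes $O(m)$ evaluations, because $m_0\ge cn\log^2n$. The final exact step costs no more than a round with $j=n$ would. The expected total is thus bounded by a geometric sum of order $m^*$. □

## 5. Lower Bounds

We now show that every term of $B$ is needed. Write $\mathcal G(D,\sigma)=\{v\in\mathcal G(D):\sigma(v)\le\sigma\}$.

**Theorem 5.1 (Lower Bound).** *There are absolute constants $n_0$ and $c>0$ with the following property. Let $n\ge n_0$, $0\le\sigma\le D$ and $D/\varepsilon\le e^{cn}$. Suppose that a method, which may depend on $\sigma$, satisfies*
$$\mathbb P\big(\tfrac1n\|\hat\varphi-\varphi(v)\|_1>\varepsilon\big)\le\tfrac14\qquad\text{for all }v\in\mathcal G(D).$$
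*Let $Q$ be its worst-case cost on $\mathcal G(D,\sigma)$. Then $Q\ge cB$ if $\sigma/\varepsilon\le n^{1/4}$, and $Q\ge cB/\log(\sigma/\varepsilon)$ otherwise.*

Sections 5.1–5.3 give the proof, for a fixed such method.

### 5.1. Games with Hidden Rows

**Lemma 5.2 (Hidden Rows).** *There is an absolute constant $\eta_0>0$ with the following property. Let $\xi_1,\dots,\xi_q$ be independent and uniform on $[-1,1]^J$. Let $\Theta=\sum_rF_r(\xi_r)$, where the $F_r$ are continuous, $\|F_r(y)-w_ry\|_\infty\le\eta_0w_r$ on the cube, and $w_r\ge w>0$. Suppose that $\hat\Theta$ is computed from at most $qJ/2$ adaptive measurements, each a linear functional of one row $\xi_r$. Then*
$$\mathbb P\big(\|\hat\Theta-\Theta\|_1\ge cwJ\sqrt q\big)\ge1/32.$$

*Proof.* We may fix the random bits of the procedure. Put $d=qJ$, and let $\xi'$ be a conditionally independent copy of $\xi$ given the measurements.

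We first show that $\xi'$ is often far from $\xi$. Regard $\xi'$ as a randomized estimator, and extend the procedure arbitrarily, within the same budget, to inputs outside the cube. If $\xi$ were standard Gaussian, its projection orthogonal to the measured functionals would remain standard Gaussian given the measurements, in dimension at least $d/2$. For $0<\alpha<1$, we would then have
$$\mathbb P(\|\xi-\xi'\|_2^2\le\alpha d)\le e^{d/2}\,\mathbb Ee^{-\|\xi-\xi'\|_2^2/(2\alpha)}\le(e^2\alpha)^{d/4}.$$
The uniform density on the cube is at most $3^d$ times the Gaussian density. So, for a small absolute $\alpha$, the event $E=\{\|\xi-\xi'\|_2^2>\alpha d\}$ has probability at least $1/2$ under the uniform law.

Take $\eta_0=\sqrt\alpha/4$. Put $\zeta_r=F_r(\xi_r)-F_r(\xi_r')$ and $t_{rj}=(|\xi_{rj}-\xi'_{rj}|-2\eta_0)_+\le2$. Then $|\zeta_{rj}|\ge wt_{rj}$. On $E$ we have $\sum t_{rj}^2\ge\alpha d/4$, and therefore
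$$\Gamma:=\sum_j\Big(\sum_r\zeta_{rj}^2\Big)^{1/2}\ge\frac{w}{2\sqrt q}\sum_{r,j}t_{rj}^2\ge\frac{\alpha wJ\sqrt q}8.$$

Each measurement conditions only one row, so by induction the rows remain independent given the measurements. The $\zeta_r$ are thus conditionally independent and symmetric. Hence $\Theta-\Theta'=\sum_r\zeta_r$ has the law of $\sum_r\omega_r\zeta_r$, where the $\omega_r$ are independent fair signs.

Given $\zeta$, the variable $\|\sum_r\omega_r\zeta_r\|_1$ has mean at least $\Gamma/\sqrt2$ by Khintchine's inequality. Its second moment is at most $\Gamma^2$ by Minkowski's inequality. By the Paley–Zygmund inequality, it is at least $\Gamma/3$ with probability at least $1/8$.

So $\|\Theta-\Theta'\|_1\ge\alpha wJ\sqrt q/24$ with probability at least $1/16$. Since $(\hat\Theta,\Theta)$ and $(\hat\Theta,\Theta')$ have the same law, the triangle inequality finishes the proof. □

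To place these rows in a game, put $J=\lfloor n/4\rfloor$. Fix $J$ *data pairs* of players and $J$ *address pairs*, all disjoint. For data pair $(j,j')$, let $z_j(S)=1_{j\in S}-1_{j'\in S}$, and put $Z_r(S)=\langle\xi_r,z(S)\rangle$.

*Switches* with slope $\lambda$ and mass $w$ are functions $\chi_1,\dots,\chi_q:2^N\to[0,1]$ such that:

- their supports are disjoint;
- they depend only on $|S|$ and on which address players belong to $S$;
- $|\partial_i\chi_r|\le\lambda$ everywhere;
- $w_r:=\mathbb E_{\nu_{jj'}}\chi_r(S+j)\ge w$, where by symmetry $w_r$ is the same for all data pairs.

Given switches, an amplitude $A>0$ and a clipping level $M$, define
$$v_\xi(S)=A\sum_r\chi_r(S)\,[Z_r(S)]_M.\tag{9}$$
At most two terms contribute to any $\partial_iv_\xi(S)$. Hence every stratum has width at most $4A(1+\lambda M)$.

**Lemma 5.3 (Reduction).** *There are absolute constants $C_1,C_2$ with the following property. If $M\ge C_1\sqrt n$, $Aw\sqrt q\ge C_2\varepsilon$, and $v_\xi\in\mathcal G(D,\sigma)$ for all $\xi\in[-1,1]^{q\times J}$, then $Q\ge cnq$.*

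*Proof.* Stopping the method once it would exceed $12Q$ evaluations leaves its failure probability at most $1/3$ on $\mathcal G(D,\sigma)$. Repeat it a constant number of times, and select an output within average distance $2\varepsilon$ of more than half the outputs. This uses at most $CQ$ evaluations, and the average error exceeds $3\varepsilon$ with probability less than $1/32$.

An evaluation of $v_\xi$ is determined by one linear functional of one row. By (4),
$$\Theta_j:=\frac{\varphi_j-\varphi_{j'}}{2A}=\sum_r\mathbb E_{\nu_{jj'}}\Big[\chi_r(S+j)\,\frac{[Z_r(S)+\xi_{rj}]_M-[Z_r(S)-\xi_{rj}]_M}2\Big].$$
The fraction equals $\xi_{rj}$ unless $|Z_r(S)|>M-1$, and it always lies within 1 of $\xi_{rj}$.

Condition on $|S|$, the address players in $S$, and which entries of $z(S)$ are nonzero. Those entries are then independent fair signs. So $|Z_r(S)|>M-1$ has conditional probability at most $J/(M-1)^2$, which is at most $\eta_0$ for large $C_1$. Thus $\Theta$ has the form required by Lemma 5.2.

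If $CQ\le qJ/2$, that lemma forces average error at least $cAw\sqrt q$ with probability at least $1/32$. For large $C_2$ this exceeds $3\varepsilon$, a contradiction. □

### 5.2. Games with Rare Values

Let $X_t$ be a sum of $t$ independent fair signs. For an integer $q\ge2$, let $y_t$ be the least integer with $\mathbb P(X_t>y_t)\le1/q$. Then $y_0=0$ and $|y_{t+1}-y_t|\le1$.

**Lemma 5.4 (Overshoot).** *If $t\ge C\log q$ and $g=2\lceil\sqrt{t/\log q}\rceil$, then $\mathbb P(X_t\ge y_t+g)\ge c/q$.*

*Proof.* Put $y^*=\sqrt{2t\log(2q)}$. The definition of $y_t$ and Hoeffding's inequality give $\mathbb P(y_t\le X_t\le y^*)\ge1/(2q)$. For $y\le y^*+g$ in the support of $X_t$,
$$\frac{\mathbb P(X_t=y+2)}{\mathbb P(X_t=y)}=\frac{t-y}{t+y+2}\ge1-C'\sqrt{\frac{\log q}t}\ge\frac12,$$
with $C'$ absolute. A product of $g/2$ such ratios is at least a positive constant. So shifting the interval $[y_t,y^*]$ by $g$ retains a constant fraction of its probability. □

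Define $z^*(S)$ from the address pairs in the same way as $z(S)$, and let $t(S)$ count its nonzero entries. For $s\in\{\pm1\}^J$, define the game
$$G_s(S)=\big(\langle s,z^*(S)\rangle-y_{t(S)}\big)_+ .$$
We use three facts.

- **(G1)** $|\partial_iG_s|\le2$ everywhere.
- **(G2)** $\langle s,z^*(S)\rangle$ has the law of $X_{t(S)}$ when $S$ is fixed and $s$ is uniform. The same holds, given $t(S)$, when $s$ is fixed and $S\sim\nu_{jj'}$ for any data or address pair.
- **(G3)** For large $n$, under each such $\nu_{jj'}$, we have $t(S)\ge J/4$ with probability at least $1/3$.

The first two are immediate. For the third, $P\in[1/4,3/4]$ has probability $1/2$, and each remaining pair is then split independently with probability at least $3/8$.

Below, $q$ is always at most $(D/\varepsilon)^2$. The assumption $D/\varepsilon\le e^{cn}$ therefore lets us apply Lemma 5.4 whenever $t\ge J/4$.

### 5.3. Four Example Games

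**Example Game 1 (Additive Game).** Take $v=AZ_1$, without clipping. All widths are zero, and $(\varphi_j-\varphi_{j'})/(2A)=\xi_{1j}$. The proof of Lemma 5.3 applies with $q=w=1$ and $A=C_2\varepsilon$, giving
$$Q\ge cn.\tag{10}$$

**Example Game 2 (Rare Reward).** Take $v_s=\frac D4G_s$, which lies in $\mathcal G(D)$ by (G1). For an address pair $(j,j')$, Equation (4) and (G2) give
$$s_j(\varphi_j-\varphi_{j'})=\tfrac D4\,\mathbb E\big[(X_t+1-y_{t+1})_+-(X_t-1-y_{t+1})_+\big],\qquad t=t(S).$$
The bracket is nonnegative, and is at least 1 when $X_t\ge y_t+2$. By (G3) and Lemma 5.4, $\frac1n\|\varphi(v_s)\|_1\ge c_1D/q$ for every $s$, with an absolute $c_1\le1$. Choose $q=\lfloor c_1D/(3\varepsilon)\rfloor$, and suppose that $q\ge2$ and $Q\le q/4$.

Run the method on the zero game, which lies in $\mathcal G(D,\sigma)$, and draw $s$ independently and uniformly. By (G2), the run evaluates a coalition where $v_s\ne0$ with probability at most $Q/q\le1/4$. So with probability at least $1/2$, the run is identical on $v_s$ and returns $\frac1n\|\hat\varphi\|_1\le\varepsilon$. Its error on $v_s$ is then at least $2\varepsilon$, which contradicts the hypothesis for some $s$. Using (10) when $q<2$, we obtain
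$$Q\ge cD/\varepsilon.\tag{11}$$

**Example Game 3 (Drifting Weights).** In (9), put $M=\lfloor n/(2q)\rfloor$ and
$$\chi_r(S)=\Big(1-\frac{\big|\,|S|-(2r-1)M\,\big|}{M}\Big)_+ .$$
If $1\le q\le c\sqrt n$, then $M\ge C_1\sqrt n$. The slope is $1/M$, and $w_r=M/(n-1)\ge1/(4q)$. All widths are at most $8A$.

On stratum $(i,k)$, the value $\chi_r(S+i)\,\partial_iZ_r(S)$ is constant. The marginal contribution of $\chi_r[Z_r]_M$ differs from this constant by at most
$$1_{|Z_r(S)|>M-1}+|Z_r(S)|/M\le3|Z_r(S)|/M.$$
On the stratum, $\mathbb EZ_r^2\le J$, because exchanging the players of a pair not containing $i$ cancels the cross terms. At most two indices $r$ contribute, so
$$\sigma_{ik}\le6A\sqrt J/M\le12Aq/\sqrt n.$$

Take $A=4C_2\varepsilon\sqrt q$. The games then lie in $\mathcal G(D,\sigma)$ provided that $q\le cD^2/\varepsilon^2$ and $q\le c(\sigma\sqrt n/\varepsilon)^{2/3}$. Apply Lemma 5.3 with the largest permitted $q$, or use (10) if there is none. This gives
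$$Q\ge c\min\big\{n^{4/3}(\sigma/\varepsilon)^{2/3},\ nD^2/\varepsilon^2,\ n^{3/2}\big\}.\tag{12}$$

**Example Game 4 (Addressed Weights).** Suppose that $\sigma/\varepsilon>n^{1/4}$. For $q\ge2$, draw independent uniform sign vectors $s^1,\dots,s^q$, and put
$$\chi_r=\min\Big\{1,\ \sqrt{\tfrac{\log q}J}\,\Big(G_{s^r}-\max_{r'\ne r}G_{s^{r'}}\Big)_+\Big\}.$$
These functions have disjoint supports and slope $4\sqrt{\log q/J}$. By (G2), $w_r\le1/q$ for every choice of the sign vectors.

If $t(S)\ge J/4$, then (G2) and Lemma 5.4 give
$$\mathbb P(\chi_r(S)=1)\ge\frac cq\Big(1-\frac1q\Big)^{q-1}\ge\frac c{eq}.$$
By (G3), some choice of the sign vectors has $\sum_rw_r\ge c_2$, for an absolute $c_2>0$. Fix that choice. At least $c_2q/2$ indices then have $w_r\ge c_2/(2q)$, and we keep only those switches.

Take $M=C_1\sqrt n$ and $A=C\varepsilon\sqrt q$, with $C$ large enough for Lemma 5.3. All widths are at most $C\varepsilon\sqrt{q\log q}$. For $q=\lfloor c(\sigma/\varepsilon)^2/\log(\sigma/\varepsilon)\rfloor$, which is at least 2 for large $n$, the widths are at most $\sigma\le D$. The games then lie in $\mathcal G(D,\sigma)$, so
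$$Q\ge\frac{c\,n\sigma^2}{\varepsilon^2\log(\sigma/\varepsilon)}.\tag{13}$$

*Proof of Theorem 5.1.* Equations (10) and (11) give the first two terms of $B$. If $\sigma/\varepsilon\le n^{1/4}$, the fourth term is at most $n^{3/2}$ and at least the third, so (12) completes the bound. Otherwise the third term is at least the fourth, and (13) completes it. □

### 5.4. The Logarithms in the Range Term

The range term of (6) contains two logarithmic factors. At high confidence, both are necessary.

**Theorem 5.5 (Sharp Range Term).** *Let $n\ge n_0$, $p\le1/16$, $D/\varepsilon\ge n$ and $(D/\varepsilon)\log(1/p)\le2^{\sqrt n}$. Every $(\varepsilon,p)$-valid method has cost at least*
$$c\,\frac D\varepsilon\,\log n\,\log\frac1p$$
*on the zero game. If also $p\le1/n$, Algorithm 1 attains this order on that game.*

*Proof.* The last statement is Theorem 4.5 with $\sigma=0$.

For each power of two $K\in[\sqrt n,n/4]$, let $Q_K$ be the expected number of evaluations of size in $[K,2K)$ on the zero game. There are at least $c\log n$ such $K$, so it suffices to show that $Q_K\ge c(D/\varepsilon)\log(1/p)$.

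Some player $i$ belongs to at most $2KQ_K/n$ of these coalitions in expectation. Put $\mathcal F=\{S\ni i:K\le|S|<2K\}$ and $m=8KQ_K/n$. With probability at least $1/2$, the run evaluates at most $m$ members of $\mathcal F$ and returns $|\hat\varphi_i|\le\varepsilon$.

For large $n$, the family $\mathcal F$ has at least $4^{\sqrt n}$ members of each size. We may assume that $m\le4^{\sqrt n}/2$, since otherwise $Q_K\ge m/2\ge2^{\sqrt n}$ and we are done.

Mark each member of $\mathcal F$ independently with probability $\rho=32\varepsilon n/(DK)\le1/2$. Give marked coalitions value $D/2$, and all others value zero. This game lies in $\mathcal G(D)$. It has $\varphi_i=DX/(2n)$, where $X$ is the sum over sizes of the marked fraction of $\mathcal F$.

Fix a run on the zero game as above. It misses every marked coalition with probability at least $e^{-2\rho m}$. Given that it does, $X$ has mean at least $K\rho/2=16\varepsilon n/D\ge16n2^{-\sqrt n}$, and variance at most $4^{-\sqrt n}$ times its mean. By Chebyshev's inequality, $\varphi_i\ge4\varepsilon$ with conditional probability at least $1/2$, and the method then fails. Therefore
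$$p\ge\tfrac14e^{-2\rho m}=\tfrac14e^{-512\varepsilon Q_K/D},$$
which gives the required bound on $Q_K$. □

## 6. Discussion

Each term of $B$ has its own cause. The term $n$ pays for unknown additive rewards, $D/\varepsilon$ for excluding rare rewards, and $n\sigma^2/\varepsilon^2$ for variation within the strata.

The last term pays for the unknown locations of the strata. Learning them at $q$ sizes costs $nq$ evaluations, and leaves an error of order $\sigma\sqrt n/q^{3/2}$ after sampling. The exponent $3/2$ is that of randomized integration of Lipschitz functions in one variable [20]. Setting this error equal to $\varepsilon$ gives $n^{4/3}(\sigma/\varepsilon)^{2/3}$. The term matters only for budgets below order $n^{3/2}$, which is less than the initial sample of [1].

The results have limits. They describe a game by its largest width and its average variance, so they do not capture what Neyman allocation gains when these differ greatly between strata. The upper and lower bounds differ by logarithmic factors, except in the setting of Theorem 5.5. The constants are not optimized, and we make no claim about performance on small games such as the 15-player examples of [1].

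## 7. Conclusions and Future Work

For games with a known bound on their stratum widths, we have determined the worst-case cost of certified Shapley value estimation up to logarithmic factors, for large $n$ and $D/\varepsilon\le e^{cn}$. Using the relations between strata saves up to a factor of order $n$ over treating them separately. Theorem 5.1 shows that, in these parameters, only logarithmic savings remain.

Two questions are left open. The first is whether the logarithm in (13) can be removed when $\sigma/\varepsilon$ is polynomial in $n$. The second is the optimal cost when each stratum has its own width, where Lemmas 3.4–3.7 suggest that a narrow stratum should also make its neighbours cheaper.
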